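# Curvature-Free and Nearly Optimal Error Bounds for Dirichlet-Multinomial Network Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet-multinomial network fusion clusters count vectors by penalizing parameter differences along the edges of a network. The existing error bound needs a uniform lower bound $\kappa$ on the Fisher information, treats the counts as multinomial, and applies only above a tuning threshold set by the spectral gap. We prove a Kullback–Leibler bound for the same estimator that holds for all category probabilities, total counts, levels of overdispersion, weighted networks, and positive tuning parameters. The number $p$ of categories appears only in a remainder term, where it multiplies an effective number of clusters given by a convex program. For sufficiently large effective counts, a lower bound over all estimators shows that the result is optimal on every network, up to a logarithmic factor in the penalty term and a constant in the remainder. In the original setting, with total counts of at least logarithmic size, the two leading terms of the known bound improve by factors of order $\sqrt p$ and $1/\kappa\ge p$.

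*Keywords:* Convex clustering; Electrical flow; Group $L_1$ fusion; Minimax lower bound; Nonasymptotic error bound; Overdispersion

## 1 Introduction

Word counts in documents and taxon counts in microbiome samples share several features. They have many categories, most categories are rare, and the counts vary more than multinomial sampling allows. The Dirichlet-multinomial (DM) distribution (Mosimann, 1962) is the standard model for such data. When the samples are linked by a network, convex clustering (Hocking et al., 2011) and the network Lasso (Hallac, Leskovec, and Boyd, 2015) offer a way to share information between neighbors.

Zhao, Zhang, and Lin (2023), hereafter ZZL, combined these ideas in the DMNet++ estimator. Their main theorem bounds its squared error in terms of the spectral gap of the network, the number of components, and the penalty at the true parameter. The theorem has three limitations. It requires the Fisher information to be at least $\kappa$ on the whole parameter space, although $\kappa$ never exceeds $1/p$ and is governed by the rarest category. Its proof treats the draws within a sample as independent, which leaves out overdispersion. It also requires a tuning parameter large enough to remove the noise across entire components, which is excessive on poorly connected networks.

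For squared error loss, Rosen and Xu (2026) extended the convex clustering bounds of Tan and Witten (2015) to general connected graphs, using the pseudoinverse of the incidence matrix. Hütter and Rigollet (2016) used the same matrix in oracle inequalities for scalar signals. These results retain a global tuning threshold. Smaller tuning parameters were treated for scalar signals by Wang et al. (2016), through eigenvector incoherence or entropy bounds, and by Madrid Padilla et al. (2018), through a reduction to a path. Curvature is not an issue in these works, since the loss is quadratic.

Less is known for likelihood losses. Jung (2019) studied networked exponential families under bounds on the Fisher information. Van de Geer (2020) avoided a boundedness constraint on the estimator for Bernoulli data on a path, and Bassett and Sharpnack (2019) obtained Hellinger rates for densities on geometric networks. Sadhanala et al. (2022) removed the curvature condition for univariate exponential families by adding a second penalty, which gives the rate $n^{-1/2}$ on a path. We know of no curvature-free bound for multivariate counts on general networks.

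In this article we establish such a bound for the unmodified DMNet++ estimator under the exact DM model. The network enters through an effective number of clusters, which decreases from the sample size to the number of components as the tuning parameter grows. The same quantity controls a lower bound for all estimators. The main step is to smooth each category with its own Markov kernel, all kernels being built from one set of optimized edge resistances. A concavity argument then shows that equal category probabilities are least favorable for the resulting variance bound, so rare categories carry no extra cost.

Section 2 describes the model and the effective number of clusters. Section 3 gives the upper and lower bounds, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Model and Methodology

### 2.1 Dirichlet-Multinomial Model and DMNet++

Let $n,p\ge2$. We observe independent count vectors $y_1,\dots,y_n$, where $y_i$ is DM with total count $N_i\ge1$ and parameter $\alpha_i\in(0,\infty)^p$. Put
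$$\alpha_i^+=\sum_j\alpha_{ij},\qquad \pi_i^*=\frac{\alpha_i}{\alpha_i^+},\qquad \phi_i=\frac{N_i+\alpha_i^+}{1+\alpha_i^+},\qquad \phi=\max_i\phi_i .$$
Then $Ey_{ij}=N_i\pi^*_{ij}$ and $\operatorname{Var}(y_{ij})=\phi_iN_i\pi_{ij}^*(1-\pi_{ij}^*)$. We include multinomial sampling as the limit $\alpha_i^+=\infty$, for which $\phi_i=1$. Write $\mathbf N=\operatorname{diag}(N_i)$, with extreme entries $N_{\min}$ and $N_{\max}$, and let $\pi_{\min}=\min_{i,j}\pi^*_{ij}>0$.

The network $G=(V,E)$ has nodes $V=\{1,\dots,n\}$, fixed edge weights $w_e>0$, and $r$ connected components. For any matrix $X$ with rows $X_1,\dots,X_n$, define
$$\mathcal R(X)=\sum_{e=(i,i')\in E}w_e\|X_i-X_{i'}\|_2 .$$
For $\theta\in\mathbb R^{n\times p}$, let $A(\theta_i)=\log\sum_je^{\theta_{ij}}$ and $\pi_{ij}(\theta)=e^{\theta_{ij}-A(\theta_i)}$. The target $\theta^*$ is the matrix with zero row sums such that $\pi(\theta^*)=\pi^*$. The DMNet++ estimator is
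$$\widehat\theta=\operatorname*{arg\,min}_{\theta\in\Theta}Q(\theta),\qquad Q(\theta)=\frac1n\sum_{i=1}^n\{N_iA(\theta_i)-\langle y_i,\theta_i\rangle\}+\lambda\mathcal R(\theta).\tag{1}$$

**Condition 1.** *The set $\Theta$ is closed and convex, consists of matrices with zero row sums, and contains $\theta^*$.*

The set of all matrices with zero row sums satisfies this condition for every $\theta^*$. The minimum in (1) may then fail to be attained, for instance when a category is never observed. The fitted probabilities $\widehat\pi=\pi(\widehat\theta)$ still have a natural definition. Indeed, $Q\ge0$, and
$$Q(\theta)+Q(\theta')-2Q\Big(\frac{\theta+\theta'}2\Big)\ge-\frac2n\sum_iN_i\log\sum_j\sqrt{\pi_{ij}(\theta)\pi_{ij}(\theta')} .$$
Hence $\pi(\theta)$ has the same limit along all minimizing sequences, and we call this limit $\widehat\pi$.

For nonnegative arrays, let $\mathrm{KL}(\nu,\mu)=\sum\{\nu\log(\nu/\mu)-\nu+\mu\}$, summed over entries. Our loss is
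$$\mathcal L(\widehat\pi)=\frac1n\sum_{i=1}^nN_i\,\mathrm{KL}(\widehat\pi_i,\pi_i^*).\tag{2}$$
It controls the squared Hellinger and squared $L_1$ errors. The order of the arguments matters: for unrestricted $\Theta$, the opposite divergence is infinite with positive probability.

### 2.2 The Effective Number of Clusters

For $t>0$, define
$$d_G(t)=\max_{Y\in\mathbb R^{n\times n}}\big\{2\operatorname{tr}Y-\|Y\|_F^2-2t\,\mathcal R(\mathbf N^{-1/2}Y)\big\}.\tag{3}$$
This is a weighted convex clustering problem with the identity matrix as data. Its value is nonincreasing in $t$ and depends only on the network and the total counts.

Let $b_e\in\mathbb R^n$ have entries $1$ and $-1$ at the ends of $e$ and zeros elsewhere, and let $D$ have rows $w_eb_e^T$. Denote the eigenvalues of $D^TD$ by $\omega_1,\dots,\omega_n$ and the smallest positive one by $\lambda_G$. Let $\rho_G$ be the largest column norm of the pseudoinverse $D^+$. This is the inverse scaling factor of Hütter and Rigollet (2016), and $\rho_G\le\lambda_G^{-1/2}$.

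**Lemma 1.** *Let $t>0$.*

*(a) The maximizer $Y_t$ in (3) is symmetric with eigenvalues in $[0,1]$, and*
$$d_G(t)=\|Y_t\|_F^2=\operatorname{tr}Y_t-t\,\mathcal R(\mathbf N^{-1/2}Y_t).$$

*(b) We have $r\le d_G(t)\le\sum_{k=1}^n(1-t\sqrt{\omega_k/N_{\max}})_+^2$. Moreover, $d_G(t)=r$ if $t\ge\rho_G\sqrt{N_{\max}}$.*

*(c) If $G$ is connected with unit weights, then $d_G(t)\le1+2nN_{\max}/t^2$.*

## 3 Theory

Throughout, $C,C_0,C_1,c,c_1$ are positive universal constants, and $C$ may change from line to line.

### 3.1 Upper Bounds

Our main result places no restriction on the DM parameters, the total counts, or the network.

**Theorem 1.** *Assume Condition 1. Let $t>0$ and $x\ge\log(en)$, and suppose that*
$$\lambda\ge\frac{C_0t}{n}\Big(\sqrt{\phi x}+\frac{\phi x}{\sqrt{N_{\min}}}\Big).\tag{4}$$
*Then*
$$E\mathcal L(\widehat\pi)\le2\lambda\mathcal R(\theta^*)+\frac{2\phi p\,d_G(t)}{n}.\tag{5}$$
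*If $\phi=1$, then for every $u>0$, with probability at least $1-e^{-x}-e^{-u}$,*
$$\mathcal L(\widehat\pi)\le2\lambda\mathcal R(\theta^*)+\frac Cn\big\{p\,d_G(t)+u\log(e/\pi_{\min})\big\}.\tag{6}$$

Every $\lambda>0$ is covered, since $t$ can be chosen to give equality in (4). The requirement (4) does not involve $p$. Optimizing over $t$ gives a rate that needs no spectral gap.

**Corollary 1.** *Assume Condition 1. Let $G$ be connected with unit weights, let $N_i=N\ge\phi\log(en)$ for all $i$, and let $\mathcal R(\theta^*)\le B$ with $B>0$. For a choice of $\lambda$ depending only on $(n,N,p,\phi,B)$,*
$$\frac1n\sum_{i=1}^nE\,\mathrm{KL}(\widehat\pi_i,\pi_i^*)\le C\Big\{\frac{\phi^2pB^2\log(en)}{(nN)^2}\Big\}^{1/3}+\frac{2\phi p}{nN}.$$

On a path, $\lambda_G\asymp n^{-2}$, and the first term of the ZZL bound does not decrease with $n$ for fixed $\mathcal R(\theta^*)$. Corollary 1 gives $n^{-2/3}$ up to a logarithm, which is the Gaussian rate of Madrid Padilla et al. (2018). The $n^{-1/2}$ bound of Sadhanala et al. (2022) concerns the opposite direction of the divergence, but both directions control the squared Hellinger error.

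To compare directly with ZZL, we turn to the error in $\theta$. Their curvature condition is needed only for this conversion.

**Condition 2.** *For some $\kappa>0$, the smallest positive eigenvalue of $\nabla^2A(\theta_i)$ is at least $\kappa$ for all $\theta\in\Theta$ and all $i$.*

Following Hütter and Rigollet (2016), we allow a set $T$ of edges to be treated separately in the analysis. Let $G\setminus T$ be the network without these edges and $\mathcal R_{G\setminus T}$ its penalty. Let $\delta_i$ be the total weight of the edges of $T$ at node $i$.

**Corollary 2.** *Assume Conditions 1 and 2 and (4). For every $T\subset E$,*
$$\frac1nE\|\widehat\theta-\theta^*\|_F^2\le\frac8{\kappa N_{\min}}\Big\{\lambda\mathcal R_{G\setminus T}(\theta^*)+\frac{\phi p\,d_{G\setminus T}(t)}n\Big\}+\frac{4n\lambda^2\|\delta\|_2^2}{\kappa^2N_{\min}^2}.\tag{7}$$
*If $\phi=1$, the bound also holds without the expectation, with probability at least $1-e^{-x}-e^{-u}$, once $\phi p\,d_{G\setminus T}(t)$ is replaced by $C\{p\,d_{G\setminus T}(t)+u\log(e/\kappa)\}$.*

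Consider the setting of the ZZL proof, in which $\phi=1$ and $N_i\asymp N$, and suppose that no node is isolated. Take $T=\emptyset$, $t=\rho_G\sqrt{N_{\max}}$, $x=\log(e|E|p)$, and $u\asymp\sqrt{rp\log n}$, so that our confidence level is at least theirs. At the smallest admissible tuning parameters, the bounds on $n^{-1}\|\widehat\theta-\theta^*\|_F^2$ have the following orders.

| | Coefficient of $\mathcal R(\theta^*)$ | Remainder |
|---|---|---|
| ZZL, Theorem 1 | $\dfrac{\lambda_G^{-1/2}}{\kappa n}\sqrt{\dfrac{px}{N}}$ | $\dfrac{rp+u}{\kappa^2Nn}$ |
| Corollary 2 | $\dfrac{\rho_G}{\kappa n}\Big(\sqrt{\dfrac xN}+\dfrac xN\Big)$ | $\dfrac{rp+u\log(e/\kappa)}{\kappa Nn}$ |

The coefficient improves by a factor of order at least $\sqrt p$ when $N\gtrsim x$, and it is of no larger order whenever $Np\gtrsim x$. The leading remainder improves by a factor of order $1/\kappa$. Here $1/\kappa\ge p$, because the $p-1$ positive eigenvalues of $\nabla^2A$ sum to $1-\|\pi\|_2^2\le1-1/p$. If instead $T$ contains all edges between different clusters, then $\mathcal R_{G\setminus T}(\theta^*)=0$, and the distances between cluster centers no longer appear in (7).

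### 3.2 Lower Bounds

The trade-off in (5) is a feature of the problem, not only of the estimator. Let $\Theta_0$ consist of the matrices with zero row sums and entries in $[-1,1]$.

**Theorem 2.** *Fix $\phi\ge1$ and total counts with $N_{\min}\ge\phi p$, and let $\phi_i=\phi$ for all $i$. For every network $G$, every $t>0$, and every estimator $\widetilde\pi$,*
$$\sup_{\theta^*\in\Theta_0}\Big\{E\mathcal L(\widetilde\pi)-\frac{ct}{n}\sqrt{\frac{\phi}{\log(en)}}\;\mathcal R(\theta^*)\Big\}\ge\frac{c\,\phi p\,d_G(t)}{n}.\tag{8}$$

Suppose that $N_{\min}\ge\phi\max\{p,\log(en)\}$. Theorem 1 then achieves a remainder of order $\phi p\,d_G(t)/n$ with a coefficient of order $t\sqrt{\phi\log(en)}/n$. By Theorem 2, no estimator can both reduce the remainder by a large constant and reduce the coefficient by a large multiple of $\log(en)$. This holds for each network and each $t$ separately. In particular, the overdispersion factor $\phi$ is unavoidable.

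On $\Theta_0$, the positive eigenvalues of $\nabla^2A$ lie in $[e^{-2}/p,e^2/p]$. For comparable total counts, the same optimality statement therefore applies to (7) with $T=\emptyset$ and $\kappa\asymp1/p$.

Some lower bound on the counts is necessary in Theorem 2. On an edgeless network $d_G(t)=n$, whereas the uniform estimate has loss at most $2N_{\max}$ on $\Theta_0$.

Finally, the factor $\sqrt{\log n}$ in (4) cannot be dropped. Take a star with unit weights, $p=2$, $\phi=1$, $N_i=N$, $\theta^*=0$, and unrestricted $\Theta$. Then $d_G(\sqrt N)=1$. If $n\lambda=a\sqrt N$, the optimality condition at each leaf gives $\|y_i-N\widehat\pi_i\|_2\le a\sqrt N$. Pinsker's inequality and the central limit theorem yield
$$\liminf_{N\to\infty}nE\mathcal L(\widehat\pi)\ge(n-1)E(|Z|/\sqrt2-a)_+^2,\qquad Z\sim N(0,1).$$
This stays bounded in $n$ only if $a\gtrsim\sqrt{\log n}$.

## 4 Discussion

The risk of DMNet++ is governed by the effective counts $N_i/\phi$, the penalty at the truth, and the function $d_G$. Neither the smallest category probability nor the spectral gap is needed. Several questions remain. A factor $\log n$ separates the coefficients in Theorems 1 and 2, and the lower bound does not cover $N_{\min}<\phi p$. The exponential tail bound (6) is proved only without overdispersion. As in the theory of ZZL, the weights are fixed, so weights computed from the same counts need a separate analysis.

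## A Proofs

Write $\widetilde{\mathcal R}(Y)=\mathcal R(\mathbf N^{-1/2}Y)$. Inner products of matrices are entrywise, and $\|\cdot\|_\infty$ is the largest absolute entry.

### A.1 Proof of Lemma 1

(a) The objective in (3) is strongly concave, so it has a unique maximizer $Y$. Let $Y=U\Sigma V^T$ be a singular value decomposition and put $Y'=U\min(\Sigma,1)U^T$. Then $Y'$ equals $Y$ multiplied on the right by a contraction, so $\widetilde{\mathcal R}(Y')\le\widetilde{\mathcal R}(Y)$. Also,
$$2\operatorname{tr}Y-\|Y\|_F^2\le\sum_k(2\Sigma_{kk}-\Sigma_{kk}^2)\le2\operatorname{tr}Y'-\|Y'\|_F^2 .$$
Thus $Y=Y'$. Differentiating the objective along $sY$ at $s=1$ gives $\operatorname{tr}Y-t\widetilde{\mathcal R}(Y)=\|Y\|_F^2$, and the identities follow.

(b) Let $\Pi$ be the orthogonal projection onto the span of the vectors $\mathbf N^{1/2}1_S$, where $S$ ranges over the components. Since $\widetilde{\mathcal R}(\Pi)=0$, we have $d_G(t)\ge r$.

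Put $\widetilde D=D\mathbf N^{-1/2}$. If all rows of $F\in\mathbb R^{|E|\times n}$ have norm at most $t$, then $t\widetilde{\mathcal R}(Y)\ge\langle F,\widetilde DY\rangle$. Hence
$$d_G(t)\le\|I-\widetilde D^TF\|_F^2 .\tag{9}$$
Given a thin singular value decomposition $\widetilde D=U\operatorname{diag}(\sigma_k)V^T$, take $F=U\operatorname{diag}\{\min(t,1/\sigma_k)\}V^T$. The right side of (9) becomes $\sum_{k=1}^n(1-t\sigma_k)_+^2$, with zero singular values included. The Courant–Fischer theorem gives $\sigma_k^2\ge\omega_k/N_{\max}$ when both sequences are ordered, which proves the spectral bound.

Next take $F=(D^+)^T\mathbf N^{1/2}(I-\Pi)$, whose rows have norm at most $\rho_G\sqrt{N_{\max}}$. The columns of $\mathbf N^{1/2}(I-\Pi)$ sum to zero on each component, so they lie in the row space of $D$. Therefore $\widetilde D^TF=I-\Pi$, and (9) gives $d_G(t)\le r$.

(c) By (b), we may assume that $\ell=\lfloor t^2/N_{\max}\rfloor\ge1$. As in Madrid Padilla et al. (2018), let $P$ be the path through the nodes in depth-first order. The search crosses each tree edge at most twice, so $\mathcal R_P\le2\mathcal R$ and $d_G(t)\le d_P(t/2)$.

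Split $P$ into $\lceil n/\ell\rceil$ intervals of at most $\ell$ nodes, and define $\Pi$ as above with intervals in place of components. For an edge inside an interval $S$, let $S'$ be the part of $S$ to its left. Take the corresponding row of $F$ to be $1_{S'}^T\mathbf N^{1/2}(I-\Pi)$, with edges oriented from left to right, and set the other rows to zero. Then $\widetilde D_P^TF=I-\Pi$. Writing $N_S=\sum_{i\in S}N_i$, each nonzero row has squared norm $N_{S'}-N_{S'}^2/N_S\le N_S/4\le t^2/4$. By (9), $d_P(t/2)\le\lceil n/\ell\rceil\le1+2nN_{\max}/t^2$. ∎

### A.2 Proof of Theorem 1

Let $\mu_{ij}=N_i\pi_{ij}^*$, $\xi=y-\mu$, and $\|h\|_\mu^2=\sum_{i,j}\mu_{ij}h_{ij}^2$. A subscript $\cdot j$ denotes column $j$. Put $M_j=\operatorname{diag}(\mu_{\cdot j})$, so that $\sum_jM_j=\mathbf N$.

We have $\mathrm{KL}(\nu,\mu)=\sum\mu_{ij}\psi(\nu_{ij}/\mu_{ij}-1)$, where $\psi(z)=(1+z)\log(1+z)-z$. The inequality $\log(1+z)\le z$ gives
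$$\psi(z)\le z^2\quad(z\ge-1),\qquad\psi(z)\le z\log(1+z)\quad(z\ge0).\tag{10}$$

We will construct a nonnegative matrix $\nu$ close to $\mu$ such that the penalty absorbs $y-\nu$. The first ingredient is a Bernstein inequality for DM counts. See Belomestny et al. (2023) for related bounds on Dirichlet sums.

**Lemma 2.** *If $\|h\|_\infty\le1/(8\phi)$, then $\log Ee^{\langle\xi,h\rangle}\le8\phi\|h\|_\mu^2$. Moreover, $\{E\,\mathrm{KL}(y,\mu)^2\}^{1/2}\le C\phi np$.*

*Proof.* By independence, it suffices to prove the first claim for one row. Write $N=N_i$, $\alpha=\alpha_i^+$, and $\pi=\pi^*_i$. For $\alpha=\infty$, the claim follows from $e^z\le1+z+z^2$ for $|z|\le1$.

For finite $\alpha$, generate $y_i=z_1+\dots+z_N$ by a Pólya urn (Blackwell and MacQueen, 1973). Thus $q_0=\pi$, the basis vector $z_m$ is drawn with probabilities $q_{m-1}$, and
$$q_m=q_{m-1}+\frac{z_m-q_{m-1}}{\alpha+m},\qquad\xi_i=(N+\alpha)(q_N-\pi).$$
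Whenever $\|f\|_\infty\le\alpha+m$, the same exponential inequality gives
$$E\big(e^{\langle q_m,f\rangle}\mid q_{m-1}\big)\le\exp\big\langle q_{m-1},\,f+f^2/(\alpha+m)^2\big\rangle,\tag{11}$$
where squares are entrywise. Define $f_N=(N+\alpha)h_i$ and $f_{m-1}=f_m+f_m^2/(\alpha+m)^2$. Note that
$$\sigma:=\sum_{m=1}^N\frac1{(\alpha+m)^2}\le\sum_{m=1}^N\frac2{(\alpha+m)(\alpha+m+1)}\le\frac{2N}{(\alpha+1)(\alpha+N)} .$$
Hence $4\sigma\|f_N\|_\infty\le8\phi\|h\|_\infty\le1$. Backward induction shows that, entrywise,
$$0\le f_m-f_N\le4\sigma f_N^2\le|f_N|\qquad(0\le m\le N).$$
In particular, $\|f_m\|_\infty\le2(N+\alpha)/(8\phi)\le\alpha+1$, so (11) applies at every step. Consequently
$$\log Ee^{\langle\xi_i,h_i\rangle}\le\langle\pi,f_0-f_N\rangle\le4\sigma(N+\alpha)^2\langle\pi,h_i^2\rangle\le8\phi N\langle\pi,h_i^2\rangle .$$

For the second claim, fix an entry and omit its subscripts. By (10) and $\log(1+z)\le\sqrt z$ for $z\ge0$, we have $\psi(z)\le\min(z^2,|z|^{3/2})$. Thus
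$$\{\mu\psi(\xi/\mu)\}^2\le\min(\xi^4/\mu^2,\ |\xi|^3/\mu).$$
If $\mu\ge\phi$, the first claim gives $E\cosh\{\xi/(8\sqrt{\phi\mu})\}\le e^{1/8}$, so $E\xi^4\le C\phi^2\mu^2$. If $\mu<\phi$, it gives $E\cosh\{\xi/(8\phi)\}-1\le\mu/\phi$, so $E|\xi|^3\le C\phi^2\mu$. Each entry therefore contributes a term of $L_2$ norm at most $C\phi$, and Minkowski's inequality finishes the proof. ∎

The next lemma is the central construction. Its first step is the strong-component decomposition of Benczúr and Karger (2015). Its second step draws on the quadratic variational form of group norms (Bach et al., 2012) and on the use of reweighted electrical flows to meet capacity constraints (Christiano et al., 2011).

**Lemma 3.** *There exist a subgraph $G'=(V,E')$ of $G$, matrices $K_1,\dots,K_p\in\mathbb R^{n\times n}$, and matrices $a_e\in\mathbb R^{n\times p}$ with columns $a_{ej}$, $e\in E'$, all nonrandom, such that:*

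*(i) every cut of every component of $G'$ has weight at least $k=\sqrt{N_{\min}}/(6t)$;*

*(ii) $K_j$ has nonnegative entries, $K_j^T1=1$, and $K_j\mu_{\cdot j}=\mu_{\cdot j}$;*

*(iii) $I-K_j=\sum_{e\in E'}b_ea_{ej}^T$ and $\|a_e\|_\mu\le tw_e$;*

*(iv) $\sum_j\|M_j^{-1/2}K_jM_j^{1/2}\|_F^2\le p\{2d_G(t)-1/2\}$.*

*Proof. Step 1: removing light cuts.* As long as some component has a cut of weight less than $k$, delete the edges of that cut. The final graph $G'$ satisfies (i). If it has $r'$ components, the deleted weight is at most $k(r'-r)$.

Let $Y'$ maximize (3) for $G'$. By Lemma 1(a), $\|b_e^T\mathbf N^{-1/2}Y'\|_2\le\sqrt{2/N_{\min}}$ for every $e$. Using $Y'$ as a candidate for $G$, and recalling that $r'\le d_{G'}(t)$, we obtain
$$d_G(t)\ge d_{G'}(t)-2tk(r'-r)\sqrt{2/N_{\min}}\ge d_{G'}(t)-\frac{d_{G'}(t)-r}2 .$$
Therefore
$$d_{G'}(t)\le2d_G(t)-1.\tag{12}$$

*Step 2: reduction to equal probabilities.* For resistances $s=(s_e)\in(0,\infty)^{E'}$, define
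$$L=\sum_{e\in E'}\frac{b_eb_e^T}{s_e},\qquad H_j=(M_j+L)^{-1},\qquad\Phi(s)=\sum_j\operatorname{tr}(M_jH_j)-t^2\sum_{e\in E'}w_e^2s_e .$$
The map $M\mapsto\operatorname{tr}\{M(M+L)^{-1}\}=n-\operatorname{tr}\{L(M+L)^{-1}\}$ is concave, because matrix inversion is operator convex. Since $\sum_jM_j=\mathbf N$, Jensen's inequality gives
$$\sum_j\operatorname{tr}(M_jH_j)\le p\operatorname{tr}\{\mathbf N(\mathbf N+pL)^{-1}\}.$$
Put $X=(\mathbf N+pL)^{-1}\mathbf N^{1/2}$ and $Y=\mathbf N^{1/2}X$. For each edge,
$$2tw_e\|b_e^TX\|_2\le\frac p{s_e}\|b_e^TX\|_2^2+\frac{t^2w_e^2s_e}p .$$
Also, $\|Y\|_F^2+p\operatorname{tr}(X^TLX)=\operatorname{tr}Y=\operatorname{tr}\{\mathbf N(\mathbf N+pL)^{-1}\}$. Inserting $Y$ in (3) gives $d_{G'}(t)\ge\operatorname{tr}Y-p^{-1}t^2\sum_ew_e^2s_e$. We conclude that
$$\Phi(s)\le p\,d_{G'}(t)\quad\text{for all }s.\tag{13}$$

*Step 3: choosing the resistances.* Fix $\varepsilon>0$ with $\varepsilon t^2\sum_ew_e^2\le p/2$. The trace term of $\Phi$ is bounded, so $\Phi$ attains its maximum over $[\varepsilon,\infty)^{E'}$. At a maximizer, set
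$$K_j=M_jH_j,\qquad a_{ej}=H_jb_e/s_e .$$
The matrix $M_j+L$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse $H_j$ is therefore entrywise nonnegative. Since $H_j$ is symmetric and $H_j\mu_{\cdot j}=1$, property (ii) follows.

The identity in (iii) is $I-K_j=LH_j$. Differentiation gives
$$\partial\Phi/\partial s_e=\|a_e\|_\mu^2-t^2w_e^2 .$$
At the maximizer this derivative is nonpositive, which proves (iii), and it vanishes unless $s_e=\varepsilon$.

Finally, expanding $\operatorname{tr}(M_jH_j)=\operatorname{tr}\{M_jH_j(M_j+L)H_j\}$ yields
$$\begin{aligned}\sum_j\|M_j^{-1/2}K_jM_j^{1/2}\|_F^2&=\sum_j\operatorname{tr}(M_jH_j)-\sum_es_e\|a_e\|_\mu^2\\&=\Phi(s)+\sum_es_e(t^2w_e^2-\|a_e\|_\mu^2)\le\Phi(s)+p/2 .\end{aligned}$$
Property (iv) follows from (12) and (13). ∎

We next use three published results. For a finite metric space $(\mathcal H,d)$ and $\beta\in\{1,2\}$, let
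$$\gamma_\beta(\mathcal H,d)=\inf\max_{h\in\mathcal H}\sum_{l\ge0}2^{l/\beta}d(h,\mathcal H_l),$$
where the infimum is over subsets with $|\mathcal H_0|=1$ and $|\mathcal H_l|\le2^{2^l}$.

* **Generic chaining.** Suppose that $0\in\mathcal H$, $X_0=0$, and $P\{|X_h-X_{h'}|>\sqrt u\,d_2(h,h')+u\,d_1(h,h')\}\le2e^{-u}$ for all $h,h'$ and $u\ge0$. Then, for $q\ge1$,
$$\big\|\max_h|X_h|\big\|_{L_q}\le C\{\gamma_2(\mathcal H,d_2)+\gamma_1(\mathcal H,d_1)\}+2\max_h\|X_h\|_{L_q}$$
(Dirksen, 2015, Theorem 3.5).
* **Majorizing measures.** A centered Gaussian process $(Z_h)$ with canonical metric $d$ satisfies $\gamma_2(\mathcal H,d)\le CE\max_h|Z_h|$ (Talagrand, 1987).
* **Cut counting.** For each integer $a\ge1$, a connected weighted graph on $m$ nodes has at most $m^{2a}$ cuts of weight at most $a$ times the minimum (Karger and Stein, 1996).

**Lemma 4.** *Under (4), there is a nonnegative matrix $\nu=\nu(y)$ such that*
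$$|\langle y-\nu,\log\pi(\theta)\rangle|\le n\lambda\mathcal R(\theta)\quad\text{for all }\theta\in\mathbb R^{n\times p},\tag{14}$$
*and $E\,\mathrm{KL}(\nu,\mu)\le2\phi p\,d_G(t)$. If $\phi=1$, then $\mathrm{KL}(\nu,\mu)\le C\{p\,d_G(t)+u\log(e/\pi_{\min})\}$ with probability at least $1-e^{-x}-e^{-u}$.*

*Proof.* Define $\bar\nu_{\cdot j}=K_jy_{\cdot j}\ge0$ and $\zeta=y-\bar\nu$. By (ii), $\bar\nu_{\cdot j}-\mu_{\cdot j}=K_j\xi_{\cdot j}$ and $\zeta_{\cdot j}=(I-K_j)\xi_{\cdot j}$. The entries of $\xi_{\cdot j}$ are independent with variances at most $\phi\mu_{ij}$. Thus (10) and (iv) give
$$\mathrm{KL}(\bar\nu,\mu)\le\chi^2:=\sum_j\|M_j^{-1/2}K_j\xi_{\cdot j}\|_2^2,\qquad E\chi^2\le\phi p\{2d_G(t)-1/2\}.\tag{15}$$

*Step 1: reduction to cuts.* Let $\mathcal S$ be the family of nonempty proper subsets of components of $G'$, and let $w(\partial S)$ be the cut weight in $G'$. For $v\in\mathbb R^n$ summing to zero on each component, put
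$$\|v\|_*=\max_{S\in\mathcal S}|\langle1_S,v\rangle|/w(\partial S),$$
with value zero if $\mathcal S$ is empty. Integrating over the level sets of $f\in\mathbb R^n$ in each component gives $|\langle v,f\rangle|\le\|v\|_*\mathcal R(f)$. By (iii), this applies to $v=\zeta g$ for every $g\in\mathbb R^p$.

We pass from scalars to vectors by a random projection, as in proofs of the little Grothendieck inequality (see Pisier, 2012). Let $g$ be uniform on $\{-1,1\}^p$. Applying the Cauchy–Schwarz inequality on each edge gives
$$|\langle\zeta,\theta\rangle|=|E_g\langle\zeta g,\theta g\rangle|\le E_g\{\|\zeta g\|_*\mathcal R(\theta g)\}\le(E_g\|\zeta g\|_*^2)^{1/2}\mathcal R(\theta).$$
The function $A$ is 1-Lipschitz, since its gradient is a probability vector. Hence $|\sum_i(\zeta1)_iA(\theta_i)|\le\|\zeta1\|_*\mathcal R(\theta)$. Together,
$$|\langle\zeta,\log\pi(\theta)\rangle|\le\Gamma\,\mathcal R(\theta),\qquad\Gamma=(E_g\|\zeta g\|_*^2)^{1/2}+\|\zeta1\|_* .\tag{16}$$

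*Step 2: moments of $\Gamma$.* Fix $g\in\{-1,1\}^p$. Let $h_S$ be the matrix with columns $g_j(I-K_j^T)1_S/w(\partial S)$, and let $\mathcal H=\{0\}\cup\{h_S:S\in\mathcal S\}$. Then $\|\zeta g\|_*=\max_{h\in\mathcal H}|\langle\xi,h\rangle|$.

By (iii), each $h_S$ is a convex combination of the matrices $\pm a_e\operatorname{diag}(g)/w_e$. There are at most $n^2$ of these, and each has $\mu$-norm at most $t$. The majorizing measure theorem and the Gaussian maximal inequality give
$$\|h_S\|_\mu\le t,\qquad\gamma_2(\mathcal H,\|\cdot\|_\mu)\le Ct\sqrt{\log(en)} .$$

By (ii), the entries of $K_j^T1_S$ lie in $[0,1]$. Thus $\|h_S\|_\infty\le1/w(\partial S)\le1/k$. Put $m_l=\lfloor2^l/(4\log_2n)\rfloor$ and
$$\mathcal H_l=\{0\}\cup\{h_S:w(\partial S)\le m_lk\}.$$
This set is $\{0\}$ when $m_l=0$, and in particular when $l=0$. Otherwise, (i) and cut counting give $|\mathcal H_l|\le1+2n^{2m_l}\le n^{4m_l}\le2^{2^l}$. If $h_S\notin\mathcal H_l$, then $2^l<8w(\partial S)\log_2n/k$. Summing a geometric series gives
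$$\gamma_1(\mathcal H,\|\cdot\|_\infty)\le16\log_2n/k .$$

Lemma 2 and Chernoff's method show that, for every matrix $h$,
$$P\big\{|\langle\xi,h\rangle|>\sqrt{32\phi u}\,\|h\|_\mu+8\phi u\|h\|_\infty\big\}\le2e^{-u}.$$
For $q\ge2\log(en)$, generic chaining now yields
$$\big\|\,\|\zeta g\|_*\big\|_{L_q}\le Ct\big(\sqrt{\phi q}+\phi q/\sqrt{N_{\min}}\big).$$
This holds for every sign vector, including $g=1$. By Jensen's and Minkowski's inequalities, $\|\Gamma\|_{L_q}$ satisfies the same bound with twice the constant.

*Step 3: definition of $\nu$.* Take $q=C_1x$ with $C_1\ge2$. If $C_0$ is large enough in terms of $C_1$, then (4) implies $n\lambda\ge e\|\Gamma\|_{L_q}$. Markov's inequality gives $P(\Gamma>n\lambda)\le e^{-C_1x}$.

Set $\nu=\bar\nu$ if $\Gamma\le n\lambda$, and $\nu=y$ otherwise. By (16), property (14) always holds. By Lemma 2 and the Cauchy–Schwarz inequality,
$$E\{\mathrm{KL}(y,\mu)1(\Gamma>n\lambda)\}\le C\phi np\,(en)^{-C_1/2}\le\phi p/2$$
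for a large enough universal $C_1$. Adding (15) proves the bound in expectation.

*Step 4: the tail bound.* Let $\phi=1$, so that the data consist of $\sum_iN_i$ independent draws. Put $\Lambda=\log(e/\pi_{\min})$. For $\varrho>0$, define
$$W_\varrho=\sup\{\langle\bar\nu-\mu,f\rangle:\|f\|_\mu\le\varrho,\ \|f\|_\infty\le\Lambda\}.$$
Here $\langle\bar\nu-\mu,f\rangle=\sum_j\langle\xi_{\cdot j},K_j^Tf_{\cdot j}\rangle$. By (ii) and Jensen's inequality, applying $K_j^T$ to the columns of $f$ increases neither $\|f\|_\mu$ nor $\|f\|_\infty$. Thus $W_\varrho$ is the supremum of a centered empirical process with functions bounded by $\Lambda$ and total variance at most $\varrho^2$.

For such a supremum, Talagrand's inequality (Massart, 2000, Theorem 4) gives $W_\varrho\le2EW_\varrho+C(\varrho\sqrt u+\Lambda u)$ with probability at least $1-e^{-u}$. By (15), $EW_\varrho\le\varrho\sqrt{2p\,d_G(t)}$. Taking $\varrho^2=C\{p\,d_G(t)+\Lambda u\}$ with $C$ large, we get $W_\varrho\le\varrho^2$ on this event.

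Let $z_{ij}=\bar\nu_{ij}/\mu_{ij}-1$. Since $y\le\mu/\pi_{\min}$ entrywise, (ii) gives $1+z_{ij}\le1/\pi_{\min}$. Let $f$ be $z$ truncated to $[-\Lambda,\Lambda]$, and put
$$\Omega=\langle\bar\nu-\mu,f\rangle=\sum_{i,j}\mu_{ij}\min(z_{ij}^2,\Lambda|z_{ij}|).$$
Then $\|f\|_\mu^2\le\Omega$, and $\mathrm{KL}(\bar\nu,\mu)\le\Omega$ by (10). If $\Omega>\varrho^2$, the matrix $\varrho f/\sqrt\Omega$ is admissible and gives $W_\varrho\ge\varrho\sqrt\Omega>\varrho^2$. Hence $\mathrm{KL}(\bar\nu,\mu)\le\varrho^2$ with probability at least $1-e^{-u}$. Finally, $P(\nu\ne\bar\nu)\le e^{-x}$. ∎

*Proof of Theorem 1.* Suppose first that the minimum in (1) is attained. Put $\widehat\mu=\mathbf N\widehat\pi$ and $\Delta=\log\widehat\pi-\log\pi^*$. The first-order condition in the direction of $\theta^*$ is
$$\langle\widehat\mu-y,\widehat\theta-\theta^*\rangle\le n\lambda\{\mathcal R(\theta^*)-\mathcal R(\widehat\theta)\}.$$
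The rows of $\widehat\mu-y$ sum to zero, so $\widehat\theta-\theta^*$ may be replaced by $\Delta$. Since $\widehat\mu$ and $\mu$ have the same total,
$$\langle\widehat\mu,\Delta\rangle=n\mathcal L(\widehat\pi),\qquad\langle\nu,\Delta\rangle=\mathrm{KL}(\nu,\mu)-\mathrm{KL}(\nu,\widehat\mu)\le\mathrm{KL}(\nu,\mu)$$
for every $\nu\ge0$. It follows that
$$n\mathcal L(\widehat\pi)\le\mathrm{KL}(\nu,\mu)+\langle y-\nu,\Delta\rangle+n\lambda\{\mathcal R(\theta^*)-\mathcal R(\widehat\theta)\}.\tag{17}$$
Take $\nu$ from Lemma 4. By (14), the middle term is at most $n\lambda\{\mathcal R(\widehat\theta)+\mathcal R(\theta^*)\}$. Therefore
$$\mathcal L(\widehat\pi)\le2\lambda\mathcal R(\theta^*)+\mathrm{KL}(\nu,\mu)/n .\tag{18}$$

In general, apply (18) to minimizers over the compact sets $\Theta\cap\{\|\theta\|_F\le m\}$ and let $m\to\infty$. These form a minimizing sequence, $\mathcal L$ is continuous on the closed simplex, and $\nu$ does not depend on $m$. Thus (18) holds in all cases, and Lemma 4 gives (5) and (6). ∎

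### A.3 Proofs of Corollaries 1 and 2

For Corollary 1, take $x=\log(en)$ and $\lambda=2C_0t\sqrt{\phi x}/n$, which satisfies (4). Theorem 1 and Lemma 1(c) give
$$nE\mathcal L(\widehat\pi)\le4C_0t\sqrt{\phi x}\,B+4\phi pnN/t^2+2\phi p .$$
Choose $t^3=\sqrt\phi\,pnN/(B\sqrt x)$ and divide by $nN$.

For Corollary 2, apply Condition 2 to a centered basis vector. This gives $\pi_{ij}(\theta)\ge\kappa(1-1/p)\ge\kappa/2$ on $\Theta$. Hence $\Theta$ is compact, $\widehat\theta$ exists, and $\pi_{\min}\ge\kappa/2$.

Write $\eta=\|\widehat\theta-\theta^*\|_F$. Since $\mathrm{KL}(\widehat\pi_i,\pi_i^*)$ is a Bregman divergence of $A$, we have $n\mathcal L(\widehat\pi)\ge\kappa N_{\min}\eta^2/2$. Apply Lemma 4 to $G\setminus T$ and insert the resulting $\nu$ in (17). The edges of $T$ contribute at most $n\lambda\sum_i\delta_i\|\widehat\theta_i-\theta_i^*\|_2\le n\lambda\|\delta\|_2\eta$. Thus
$$\frac{\kappa N_{\min}}2\eta^2\le\mathrm{KL}(\nu,\mu)+2n\lambda\mathcal R_{G\setminus T}(\theta^*)+\frac{\kappa N_{\min}}4\eta^2+\frac{n^2\lambda^2\|\delta\|_2^2}{\kappa N_{\min}} .$$
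Rearranging and applying the two bounds of Lemma 4 proves both claims. ∎

### A.4 Proof of Theorem 2

*Step 1: a difficult subspace.* Put $\ell=\log(en)$. Let $P_s$ be the projection onto the eigenvectors of $Y_t$ with eigenvalues greater than $s$. By Lemma 1(a), $\int_0^1P_s\,ds=Y_t$ and $\int_0^12sP_s\,ds=Y_t^2$. For every vector $v$, the Cauchy–Schwarz inequality gives
$$\int_{1/(2n)}^1\|P_sv\|_2\,ds\le\Big(\int_{1/(2n)}^1\frac{ds}{2s}\Big)^{1/2}\|Y_tv\|_2\le\sqrt\ell\,\|Y_tv\|_2 .$$
Apply this with $v=\mathbf N^{-1/2}b_e$ and sum with weights $w_e$. We obtain
$$\int_{1/(2n)}^1\Big\{\operatorname{tr}P_s-\frac t{\sqrt\ell}\widetilde{\mathcal R}(P_s)\Big\}ds\ge\operatorname{tr}Y_t-\frac12-t\widetilde{\mathcal R}(Y_t)=d_G(t)-\frac12\ge\frac{d_G(t)}2 .$$
The integrand is therefore at least $d_G(t)/2$ for some $s$. Writing $P_s=UU^T$, where $U\in\mathbb R^{n\times m}$ has orthonormal columns, we have
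$$m-t\ell^{-1/2}\widetilde{\mathcal R}(U)\ge d_G(t)/2 .\tag{19}$$

*Step 2: the prior.* Let $q=\lfloor p/2\rfloor$ and let $g\in\mathbb R^{m\times q}$ have independent standard normal entries. Define
$$Z=\sqrt{\phi p}\,\mathbf N^{-1/2}Ug,\qquad\vartheta_{il}=\tfrac12\sin Z_{il},\qquad\pi^*_{i,2l-1}=\frac{1+\vartheta_{il}}p,\qquad\pi^*_{i,2l}=\frac{1-\vartheta_{il}}p ,$$
with $\pi^*_{ip}=1/p$ if $p$ is odd. The numbers $\log(p\pi_{ij}^*)$ lie in $[\log\frac12,\log\frac32]$, and their row means lie in $[\frac12\log\frac34,0]$. Hence $\theta^*\in\Theta_0$.

Centering is a contraction, so $\|\theta_i^*-\theta_{i'}^*\|_2\le\sqrt2\,\|Z_i-Z_{i'}\|_2$. Consequently
$$E\mathcal R(\theta^*)\le\sqrt{2\phi pq}\;\widetilde{\mathcal R}(U)\le p\sqrt\phi\;\widetilde{\mathcal R}(U).\tag{20}$$

*Step 3: Fisher information.* The condition $\phi_i=\phi$ fixes $\alpha:=\alpha_i^+=(N_i-\phi)/(\phi-1)$, read as $\infty$ when $\phi=1$. We claim that the information $I_{il}$ in $y_i$ about $\vartheta_{il}$ satisfies
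$$I_{il}\le40N_i/(\phi p).\tag{21}$$

In the Pólya urn, each draw is either a fresh draw from $\pi_i^*$ or a copy of an earlier draw, and this choice does not depend on $\pi_i^*$. Thus $y_i$ can be simulated from $N_i$ independent draws from $\pi^*_i$. Such processing cannot increase information, so $I_{il}\le4N_i/p$. This proves (21) for $\phi\le2$.

If $\phi>2$, then $p-1\le\alpha\le2N_i/\phi$, and $\alpha\pi^*_{ij}\ge\alpha/(2p)\ge1/4$. We now compare with the information in the latent Dirichlet vector. The trigamma function satisfies $\psi_1(z)\le z^{-1}+z^{-2}\le5/z$ for $z\ge1/4$. Hence
$$I_{il}\le(\alpha/p)^2\{\psi_1(\alpha\pi^*_{i,2l-1})+\psi_1(\alpha\pi^*_{i,2l})\}\le20\alpha/p,$$
which proves (21).

*Step 4: the Bayes risk.* Let $\widetilde\vartheta_{il}$ be $p\widetilde\pi_{i,2l-1}-1$ truncated to $[-1/2,1/2]$. Each summand of $\mathrm{KL}(\widetilde\pi_i,\pi_i^*)$ is nonnegative and convex in its first argument, and vanishes at $\pi_{ij}^*$. Its second derivative is at least $2p/3$ on $[1/(2p),3/(2p)]$. Therefore
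$$n\mathcal L(\widetilde\pi)\ge\frac{\|\mathbf N^{1/2}(\widetilde\vartheta-\vartheta)\|_F^2}{3p}\ge\frac{\|J\|_F^2}{3p},\qquad J=U^T\mathbf N^{1/2}(\widetilde\vartheta-\vartheta).$$

We bound $E\|J\|_F^2$ by the van Trees argument (Gill and Levit, 1995). Let $\Xi$ be the gradient in $g$ of the log joint density of $(y,g)$. Integration by parts, which is valid because $J$ and its derivatives are bounded, gives
$$E\langle J,\Xi\rangle=-E\operatorname{div}_gJ=\frac{\sqrt{\phi p}}2\sum_{i,l}\|U_i\|_2^2\,E\cos Z_{il}\ge\frac{\sqrt{\phi p}}4\,mq .$$
The last step uses $\operatorname{Var}(Z_{il})=\phi p\|U_i\|_2^2/N_i\le1$, so that $E\cos Z_{il}\ge e^{-1/2}$. Given $g$, the scores of the $y_i$ are independent and centered. Thus, by (21),
$$E\|\Xi\|_F^2\le mq+\sum_{i,l}\frac{\phi p\|U_i\|_2^2}{4N_i}\,EI_{il}\le11mq .$$
The Cauchy–Schwarz inequality yields $E\|J\|_F^2\ge\phi pmq/176$. Since $q\ge p/3$, we get $nE\mathcal L(\widetilde\pi)\ge c_1\phi pm$ with $c_1=1/1584$.

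Take $c=c_1/2$. Combining this with (19) and (20) gives, under the prior,
$$E\big\{n\mathcal L(\widetilde\pi)-ct\sqrt{\phi/\ell}\;\mathcal R(\theta^*)\big\}\ge c_1\phi p\big\{m-t\ell^{-1/2}\widetilde{\mathcal R}(U)\big\}\ge c\,\phi p\,d_G(t).$$
The supremum over $\Theta_0$ is at least this average, which proves (8). ∎
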